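# Separation Measures under Deletion of Units: a Construction and a Sharp Limit

Claude

*Autonomous unpublished manuscript*

**Summary.** Smith, Anderson and Liverani showed that Bayes factor clustering of Gaussian regression profiles is governed by a separation measure when the hyperparameters grow in proportion to cluster size. Such priors are not consistent under the deletion of units, and we ask how much of the separation property a consistent prior can keep. We construct a proper, infinitely exchangeable model in which the log posterior odds for keeping two identical clusters apart lie within a constant of a function of their cardinalities. No other pair falls below that function by more than this constant, which is uniform over the data, the cardinalities and the number of units. When the profile length $r$ exceeds the number $p$ of regressors, the log odds also lie between two positive multiples of the log likelihood ratio, up to additive terms depending only on the two cardinalities. We prove that, over all infinitely exchangeable models with unknown cluster variances, the attainable ratios of these two multiples are exactly the numbers greater than $r/(r-p)$.

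*Keywords:* Bayes factors, clustering, exchangeability, normalised random measures, separation measures, weighted gamma process.

## 1. Introduction

A Bayesian clustering algorithm may combine two dissimilar clusters merely because both are improbable under the prior: the combined cluster pays for its position once instead of twice. Smith et al. (2008) analysed this effect for conjugate Gaussian models and removed it by scaling the hyperparameters of each cluster with its cardinality. The comparison of two adjacent partitions then reduces to a separation measure, which vanishes exactly when the two clusters have the same statistics.

The remedy has a cost. Beliefs about a given set of genes now change according to how many other genes happen to be on the chip. Smith et al. (2008, section 3.2) mention the requirement of consistency under deletion (McCullagh and Yang, 2006), and point out that an Ewens prior on the partition meets it. However, the joint prior on the partition and the cluster parameters fails the requirement, whichever partition prior is used.

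Here we determine how closely the two demands can be reconciled. Section 2 shows that independent clusters with non-atomic priors cannot reconcile them, even up to a bounded error. In section 3 we give a deletion consistent model which does so. Conditionally on a single latent variable, its cluster priors are proportionally scaled. In section 4 we prove a lower bound for every deletion consistent model, with no assumption of conjugacy, smoothness or independence between clusters. For $r>p$ the bound and the construction match: the least distortion of the likelihood ratio is $r/(r-p)$, which can be approached but not attained.

Earlier links between posterior odds and classical merging criteria are mostly limiting statements, as the variance vanishes (Lee and Choi, 2015) or as a sample from a fixed distribution grows (Noble and Rajkowski, 2019). They are not uniform in the position of the clusters, which is what matters for outliers. Rigon et al. (2023) obtain such criteria exactly by replacing the likelihood with a loss. Kiefer and Schwartz (1965) obtain invariant likelihood ratio tests from proper priors, but each prior serves one testing problem with fixed sample sizes.

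Our model belongs to a known class. It is a weighted gamma process (Dykstra and Laud, 1981; Lo, 1982), normalised as in Nieto-Barajas et al. (2004), and we use the latent variable representation of James et al. (2005). The contributions here are the choice of weight, the uniform bounds on the posterior odds and the matching lower bound. Proofs are given in Appendix A.

## 2. Separation and Deletion

### 2.1. *Comparing adjacent partitions*

Units $1,\dots,N$ have profiles $y_i\in\mathbb R^r$. Given a partition $C$ and parameters $\theta_c=(\beta_c,\lambda_c)\in\Theta=\mathbb R^p\times(0,\infty)$, the profiles are independent, with
$$y_i\sim N(B\beta_c,\lambda_c^{-1}I_r),\qquad i\in c\in C.$$
The known matrix $B$ has rank $p$, where $1\le p\le r$. After a linear change of $\beta$ we may take $B'B=I_p$. Write $R=r/2$. A cluster of cardinality $n_c$ has statistics $x_c=(b_c,s_c)$, where
$$b_c=n_c^{-1}\sum_{i\in c}B'y_i,\qquad s_c=n_c^{-1}\sum_{i\in c}|y_i-Bb_c|^2 .$$
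Its likelihood is $(2\pi)^{-n_cR}\exp[n_c\{R\log\lambda-\lambda(s_c+|\beta-b_c|^2)/2\}]$.

A *model* specifies, for each $N$, a proper prior on $C$ and $(\theta_c)_{c\in C}$ which gives every partition positive probability. Partitions $C^-$ and $C^+$ are *adjacent* if $C^+$ arises by combining two clusters $c_1,c_2$ of $C^-$. Subscripts $1$, $2$ and $12$ refer to these clusters and their union, and $\rho_j=n_j/n_{12}$. Put
$$\Omega=\log\frac{P(C^-\mid y)}{P(C^+\mid y)},\qquad 
\Lambda=R\sum_{j=1,2}n_j\log\frac{s_{12}}{s_j}.$$

The statistic $\Lambda$ is the maximised log likelihood ratio, a classical merging criterion (Scott and Symons, 1971; Banfield and Raftery, 1993). It is non-negative and vanishes only when $x_1=x_2$. It is also *invariant*, by which we mean unchanged by every map $y_i\mapsto \sigma y_i+B\beta$, $\sigma>0$, applied to all profiles at once. When $r>p$ every $s_c$ is positive almost surely, and we consider only such data. When $r=p$ and $s_1s_2=0$, we set $\Lambda=0$ if $x_1=x_2$ and $\Lambda=\infty$ otherwise.

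### 2.2. *Models with independent clusters*

DEFINITION 1. *A model is* deletion consistent *if its priors are unchanged by relabelling the units, and if deleting unit $N+1$ from the prior for $N+1$ units gives the prior for $N$ units.*

This is infinite exchangeability of the partition and the parameters jointly.

PROPOSITION 1. *Suppose that, given $C$, the $\theta_c$ are independent with laws $\pi_{n_c}$ depending only on the cardinalities, and that the model is deletion consistent.*

*(a) All the $\pi_n$ equal one law $\pi$.*

*(b) If $\pi$ has no atoms then, for $N=2$ and almost every $y\in\mathbb R^r$, the value of $\Omega$ at $y_1=y_2=Ly$ tends to $-\infty$ as the integer $L$ tends to infinity.*

The proof is in Appendix A.1. By (a), the proportional model is never deletion consistent. By (b), Dirichlet process and Pitman–Yor mixtures treat identical pairs in unboundedly different ways, whatever their non-atomic base measure. For these priors this confirms the suspicion about non-conjugate models with which Smith et al. (2008) conclude.

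### 2.3. *Distortion*

DEFINITION 2. *Let $r>p$ and $0<t\le T<\infty$. A model is* $(t,T)$-separating *if there are finite functions $\kappa_-$ and $\kappa_+$ such that*
$$\kappa_-(n_1,n_2)+t\Lambda\ \le\ \Omega\ \le\ \kappa_+(n_1,n_2)+T\Lambda \tag{1}$$
*for every $N$, every adjacent pair and almost all data. We call $T/t$ the* distortion. *The separation is* uniform *if $\kappa_+-\kappa_-$ is bounded.*

As in Smith et al. (2008), terms depending only on the cardinalities play the part of thresholds. The bounds in (1) may not depend on the origin, the scale of measurement or the other clusters.

The models in Proposition 1(b) are not separating, since their $\Omega$ is continuous where $s_1,s_2>0$. Nor does the proportional model satisfy (1) for any $t>0$. If the data are shrunk towards zero, its $\Omega$ converges to a function of $(n_1,n_2)$, while $\Lambda$ keeps its original, arbitrarily large, value.

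## 3. A Deletion Consistent Form of Proportional Scaling

### 3.1. *The construction*

Let $\nu(d\theta)=\lambda^{p/2-1}d\lambda\,d\beta$ be the Jeffreys measure. The proportional prior for a cluster of cardinality $n$ is a multiple of
$$\big[\lambda^{\breve a}\exp\{-\lambda(\breve b+\breve g|\beta|^2/2)\}\big]^n\,\nu(d\theta). \tag{2}$$
Its density with respect to $\nu$ is thus the $n$th power of a fixed function. We retain this feature. For small $\delta>0$ define
$$F(\theta)=\lambda^{-\delta}\{1+\delta^2\lambda(1+|\beta|^2)\}^k,\qquad 
k=\begin{cases}p/2+2\delta,&r>p,\\ p/2+1,&r=p.\end{cases}$$
Integrating over $\beta$ shows that $\int F^{-1}d\nu$ is a finite multiple of $\int_0^\infty\lambda^{\delta-1}(1+\delta^2\lambda)^{p/2-k}d\lambda$, which is finite.

Fix $\alpha>0$ and let $(\gamma_l,\vartheta_l)$ be the points of a Poisson process on $(0,\infty)\times\Theta$ with intensity
$$\alpha\gamma^{-1}e^{-\gamma F(\theta)}\,d\gamma\,\nu(d\theta).$$
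The sum $Z=\sum_l\gamma_l$ is positive and has finite mean $\alpha\int F^{-1}d\nu$. Given the process, each unit independently selects point $l$ with probability $\gamma_l/Z$. Units selecting the same point form a cluster, with parameter $\vartheta_l$. We call this the *weighted gamma model*. It is proper and deletion consistent by construction.

The joint prior of the partition and its parameters is
$$\frac1{\Gamma(N)}\int_0^\infty u^{N-1}\,\mathbb E(e^{-uZ})\prod_{c\in C}\frac{\alpha\Gamma(n_c)\,\nu(d\theta_c)}{\{u+F(\theta_c)\}^{n_c}}\;du . \tag{3}$$
This is the formula of James et al. (2005, Proposition 2.3). To verify it, write $Z^{-N}=\Gamma(N)^{-1}\int_0^\infty u^{N-1}e^{-uZ}du$ and apply the multivariate Mecke equation (Last and Penrose, 2018) to the sum over distinct selected points. Each cluster contributes $\alpha\int_0^\infty\gamma^{n_c-1}e^{-\gamma(u+F)}d\gamma$.

Given $u$ and $C$, the cluster parameters are therefore independent, and their priors have the same power form as (2). Deletion consistency is recovered by mixing over $u$.

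### 3.2. *Uniform bounds on the posterior odds*

Define
$$\kappa(n_1,n_2)=\log\frac{\alpha\Gamma(n_1)\Gamma(n_2)}{\Gamma(n_{12})}+\frac{p+1}2\log\frac{n_{12}}{n_1n_2}$$
and, when $r>p$,
$$t_0=\Big(1-\frac pr\Big)\Big\{1+\frac{p\max(p-2,0)}{8(r-p)}\Big\}^{-1}.$$

THEOREM 1. *There is a constant $D$, depending only on $p$ and $r$, with the following property. Given $\varepsilon>0$, let $\delta$ be sufficiently small. Then under the weighted gamma model, for every $N$, every adjacent pair and all data,*

*(a) $-D\le\Omega-\kappa(n_1,n_2)\le(1+\varepsilon)\Lambda+D$;*

*(b) if $r>p$, then $\Omega-\kappa(n_1,n_2)\ge(t_0-\varepsilon)\Lambda-D$;*

*(c) if $r>p$, then $\Omega-\kappa(n_1,n_2)\ge(1-p/r-\varepsilon)\Lambda-Dn_{12}$.*

The proof is in Appendix A.2. Part (a) gives $|\Omega-\kappa|\le D$ whenever $x_1=x_2$, and $\Omega\ge\kappa-D$ always. Up to a bounded error, these are the homogeneity and minimality properties in Corollary 1 and Theorem 2 of Smith et al. (2008).

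Part (b) gives a guarantee which the proportional model lacks: the evidence for separation grows at least linearly in $\Lambda$, uniformly over the position and scale of the clusters. In particular, for $\varepsilon<t_0$, a pair with $\Lambda>2D/(t_0-\varepsilon)$ is never combined in preference to an identical pair of the same cardinalities. This holds however outlying either pair may be.

### 3.3. *Known variance*

When the variance is known, both the multiplicative and the additive errors can be made arbitrarily small. If $\lambda_c=1$ for all clusters, the log likelihood ratio becomes the criterion of Ward (1963), $\Lambda_W=n_1n_2|b_1-b_2|^2/(2n_{12})$.

PROPOSITION 2. *Suppose that $\lambda_c=1$. Use the construction above with $\theta=\beta$, with $\nu$ Lebesgue measure and with $F(\beta)=(1+\delta^2|\beta|^2)^p$. Given $\varepsilon>0$, let $\delta$ be sufficiently small. Then for every $N$, every adjacent pair and all data,*
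$$\Big|\Omega-\log\frac{\alpha\Gamma(n_1)\Gamma(n_2)}{\Gamma(n_{12})}-\frac p2\log\frac{2\pi n_{12}}{n_1n_2}-\Lambda_W\Big|\le\varepsilon(1+\Lambda_W).$$

The proof is in Appendix A.3.

## 4. A Limit for All Deletion Consistent Models

With unknown variances, no choice of prior achieves the accuracy of Proposition 2.

THEOREM 2. *Let $r>p$. If a deletion consistent model is $(t,T)$-separating, then*
$$t<1-p/r\qquad\text{and}\qquad T\ge1 .$$

The proof is in Appendix A.4. The first inequality uses only the propriety of the prior for two units. The second uses the priors for all $N$ together. Its idea is that, if $T<1$, the more frequent of two clusters can very rarely have a small variance relative to their distance. Among $K$ well separated clusters, all but the rarest can then look tight only by chance. For large $K$ this contradicts the lower bound in (1).

COROLLARY 1. *Let $r>p$. A deletion consistent separating model with distortion $d$ exists if and only if*
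$$d>\frac r{r-p}.$$
*For $p\le2$ the same holds for uniform separation. For $p\ge3$ the infimum of the distortions attainable with uniform separation lies between $r/(r-p)$ and $1/t_0$.*

Necessity follows from Theorem 2. Sufficiency follows from parts (a) and (c) of Theorem 1, on taking $\varepsilon$ small and enlarging $T$ if necessary. For uniform separation use parts (a) and (b), noting that $t_0=1-p/r$ when $p\le2$.

For example, take 13 time points and a basis consisting of a constant and one harmonic, so that $p=3$. The distortion must exceed $1.3$, and every larger value is attainable. A distortion of $1.35$ is attainable with uniform separation.

## 5. Conclusions

Proportional scaling arises naturally inside an infinitely exchangeable model, once the frequency of a cluster is allowed to depend on its parameters. The resulting model keeps the protection against combining outliers, up to a bounded error. When $r>p$ it also follows an invariant separation measure, with distortion arbitrarily close to the best that any deletion consistent model allows. The price is computational, since the marginal likelihoods are now integrals rather than closed forms.

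We have not decided whether a deletion consistent model with dependent clusters can be exactly homogeneous. For $p\ge3$ we have also not found the best distortion under the additional demand of uniformity.

## Appendix A

### A.1. Proof of Proposition 1

(a) Let $P_N$ denote the prior for $N$ units and write $[N]=\{1,\dots,N\}$. Deleting unit $N+1$ gives
$$P_N(\{[N]\})\,\pi_N=P_{N+1}(\{[N],\{N+1\}\})\,\pi_N+P_{N+1}(\{[N+1]\})\,\pi_{N+1}.$$
The two coefficients on the right are positive and sum to the one on the left. Hence $\pi_{N+1}=\pi_N$.

(b) Let $f_L$ be the posterior density, with respect to $\pi$, given one profile $Ly$. For almost every $y$ it is defined for all integers $L\ge1$. At $y_1=y_2=Ly$ we have $\Omega=\text{constant}-\log\int f_L^2\,d\pi$.

For $\theta\ne\theta'$ and almost every $y$, the quantity $\log\{f_L(\theta)/f_L(\theta')\}$ is a non-constant polynomial in $L$. Since $\pi$ has no atoms, Fubini's theorem shows that, for almost every $y$, its absolute value tends to infinity $\pi\otimes\pi$-almost everywhere.

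Suppose that $\int f_L^2d\pi\le K$ along a subsequence. The set $S_L=\{1/4\le f_L\le4K\}$ then has posterior probability at least $1/2$, so $\pi(S_L)\ge1/(8K)$. On $S_L\times S_L$ the absolute log ratio is at most $\log(16K)$, which is a contradiction. ∎

### A.2. Proof of Theorem 1

All implied constants in this proof depend only on $p$ and $r$, provided that $\delta$ is small. In particular they do not depend on $u$, the cardinalities or the data.

*Step 1: reduction to fixed $u$.* Put $v=\log\lambda$ and $g=\log(u+F)$, and for $x=(b,s)$ let
$$h(v,\beta)=Rv-\tfrac12\lambda(s+|\beta-b|^2)-g(v,\beta),\qquad I_n(x)=\int e^{nh}\lambda^{p/2}\,d\beta\,dv .$$
By (3), the joint density of $C$ and the data is a constant depending on $N$ times
$$\int_0^\infty u^{N-1}\,\mathbb E(e^{-uZ})\prod_{c\in C}\alpha\Gamma(n_c)I_{n_c}(x_c)\,du. \tag{4}$$
It therefore suffices to prove the stated bounds, for each $u>0$, with $\Omega$ replaced by the log ratio of the integrands,
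$$\Omega_u=\log\frac{\alpha\Gamma(n_1)\Gamma(n_2)}{\Gamma(n_{12})}+\log\frac{I_{n_1}(x_1)I_{n_2}(x_2)}{I_{n_{12}}(x_{12})}.$$

*Step 2: derivatives.* Write $f=\log F$, let $\nabla$ denote differentiation in $\beta$, and set
$$\omega=\frac{\delta^2\lambda(1+|\beta|^2)}{1+\delta^2\lambda(1+|\beta|^2)},\qquad a=\frac F{u+F},\qquad z=ka\omega .$$
Thus $0\le z\le k\omega\le k$. Direct calculation gives
$$f_v=k\omega-\delta,\qquad f_{vv}=k\omega(1-\omega),\qquad \nabla f=2k\delta^2\lambda(1-\omega)\beta,$$
$$\nabla f_v=(1-\omega)\nabla f,\qquad \nabla^2f=2k\delta^2\lambda(1-\omega)I_p-k^{-1}\nabla f(\nabla f)' .$$
Since $2\delta\sqrt\lambda|\beta|\le1+\delta^2\lambda|\beta|^2$, we have $|\nabla f|\le k\delta\sqrt\lambda$. Now $dg=a\,df$ and $d^2g=a\,d^2f+a(1-a)(df)^2$, so
$$g_v=z+O(\delta),\qquad g_{vv}=z(1-\omega)+z(k\omega-z)+O(\delta),$$
$$|\nabla g|+|\nabla g_v|=O(\delta\sqrt\lambda),\qquad \|\nabla^2g\|=O(\delta\lambda). \tag{5}$$

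Hence $\nabla^2h=-\lambda\{I_p+O(\delta)\}$ everywhere. For each $v$ there is a unique maximiser $\beta_v$, and $\lambda(\beta_v-b)=-\nabla g$ gives $\sqrt\lambda|\beta_v-b|=O(\delta)$. At $(v,\beta_v)$ define
$$A=\lambda s/2,\qquad Q=A+z(1-\omega)+z(k\omega-z),$$
so that $A\le Q\le A+k+k^2$. At this point $h_{vv}=-Q+O(\delta)$ and $|\nabla h_v|=O(\delta\sqrt\lambda)$. The profile $H(v)=h(v,\beta_v)$ therefore satisfies
$$H'=R-A-z+O(\delta),\qquad H''=-Q+O(\delta). \tag{6}$$

*Step 3: a uniform Laplace bound.* We claim that $Q$ is bounded away from zero wherever $|H'|\le1/8$.

If $r>p$ then $R-k\ge1/2-2\delta$, and (6) gives $Q\ge A\ge1/4$.

If $r=p$ then $k=R+1$, and (6) gives $1/4\le A+z\le R+1/4$. Using $\omega\ge z/k$ and $k\ge1$,
$$Q=A+z\{1+(k-1)\omega-z\}\ge A+z(1-z/k)\ge 3/(16k).$$
In both cases there is a constant $d_0>0$ such that $H''\le-d_0$ wherever $|H'|\le1/8$.

As $v\to-\infty$ we have $A\to0$ and eventually $z=O(\delta)$, so $H'>0$. As $v\to\infty$, either $s>0$ and $A\to\infty$, or else $s=0$, $r=p$ and $z\to R+1$. In either case $H'$ is eventually negative.

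It follows that $H'$ has exactly one zero $v^*$. It has the sign of $v^*-v$, and
$$|H'(v)|\ge\min(d_0|v-v^*|,\,1/8).$$
Also $|H''|=O(1+|H'|)$ by (6), so Gronwall's inequality gives $H''=O(1)$ for $|v-v^*|\le1$. These two bounds show that $\int e^{nH}dv$ lies between two constant multiples of $n^{-1/2}e^{nH(v^*)}$, for all $n\ge1$.

By the bound on $\nabla^2h$, the integral $\int e^{nh}\lambda^{p/2}d\beta$ lies between two constant multiples of $n^{-p/2}e^{nH(v)}$. Writing $\phi(x)=\max h$, we conclude that
$$\log I_n(x)=n\phi(x)-\tfrac{p+1}2\log n+O(1). \tag{7}$$

We note that (4) is finite. If $r>p$, the likelihood is bounded. If $r=p$, then $h\le(R+\delta)v-k\log(1+\delta^2e^v)$ is bounded above uniformly in $u$. Moreover $\mathbb E(e^{-uZ})=\exp\{-\alpha\int\log(1+u/F)\,d\nu\}$ decays faster than any power of $u$, because $\nu$ is infinite.

*Step 4: Jensen gaps.* We now express both merging criteria as Jensen gaps, as in Telgarsky and Dasgupta (2012). For $0\le\tau\le1$ put
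$$b(\tau)=(1-\tau)b_1+\tau b_2,\qquad s(\tau)=(1-\tau)s_1+\tau s_2+\tau(1-\tau)|b_1-b_2|^2 .$$
This path passes through $x_1$, $x_{12}$ and $x_2$ at $\tau=0$, $\rho_2$ and $1$. For a function $\psi$ on the path let
$$J(\psi)=n_1\psi(0)+n_2\psi(1)-n_{12}\psi(\rho_2).$$
The functional $J$ is linear, and is non-negative on convex functions. By (7),
$$\Omega_u=\kappa(n_1,n_2)+J(\phi)+O(1). \tag{8}$$

For fixed $(v,\beta)$ the function $h$ is affine in $\tau$. Hence $\phi$ is convex in $\tau$ and $J(\phi)\ge0$, which proves the lower bound in (a). If $x_1=x_2$ then $J(\phi)=0$, and if $\Lambda=\infty$ the upper bound is trivial. So we may now assume that $s(\tau)>0$ throughout.

Then $\Lambda=J(\ell)$, where $\ell=-R\log s$. With dots denoting derivatives in $\tau$,
$$\ddot\ell=R(\dot s/s)^2+2R|\dot b|^2/s .$$

The maximiser of $h$ is its unique critical point and is non-degenerate, so it varies smoothly with $\tau$. As $h$ is affine in $\tau$, we have $\ddot\phi=\xi'\mathcal H^{-1}\xi$. Here $-\mathcal H$ is the Hessian of $h$, and $\xi$ is the gradient of $\dot h=-\lambda\dot s/2+\lambda(\beta-b)'\dot b$, both taken in $(v,\beta)$ at the maximiser. Rescale $\beta$ by the value of $\sqrt\lambda$ there. Step 2 gives
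$$\mathcal H=\operatorname{diag}(Q,I_p)+O(\delta),\qquad \xi=\big(-A\dot s/s+O(\delta)\sqrt\lambda|\dot b|,\ \sqrt\lambda\,\dot b\big).$$
At the maximiser $A=R-z+O(\delta)$, and $Q$ is bounded above and away from zero. Since $\lambda=2A/s$,
$$\ddot\phi=\{1+O(\delta)\}\Big\{\frac{A^2}Q\Big(\frac{\dot s}s\Big)^2+\frac{2A|\dot b|^2}s\Big\}.$$
As $A^2/Q\le A\le R+O(\delta)$, this yields
$$\Big\{\frac{A^2}{RQ}-O(\delta)\Big\}\ddot\ell\ \le\ \ddot\phi\ \le\ \{1+O(\delta)\}\ddot\ell . \tag{9}$$
For small $\delta$ the function $(1+\varepsilon)\ell-\phi$ is therefore convex. So $J(\phi)\le(1+\varepsilon)\Lambda$, and (8) completes the proof of (a).

*Step 5: proof of (b).* Let $r>p$. At the maximiser,
$$Q=R-z^2/k+(k-1)z(\omega-z/k)+O(\delta).$$
Here $0\le z(\omega-z/k)\le k/4$, and
$$\frac{(R-z)^2}{R-k}-\Big(R-\frac{z^2}k\Big)=\frac{R(k-z)^2}{k(R-k)}\ge0 .$$
Since $R-z\ge R-k$ and $k=p/2+2\delta$, we obtain
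$$\frac{RQ}{A^2}\le\frac R{R-k}+\frac{Rk\max(k-1,0)}{4(R-k)^2}+O(\delta)=\frac1{t_0}+O(\delta).$$
By (9), $\phi-(t_0-\varepsilon)\ell$ is convex for small $\delta$. With (8), this proves (b).

*Step 6: proof of (c).* Let $r>p$. At the maximiser $1/4\le A\le R+1$, so $v^*=-\log s+O(1)$. By (5), moving first $\beta$ to $b$ and then $v$ to $-\log s$ changes $g$ by $O(1)$. Hence
$$\phi=\ell-\log(u+\hat F)+O(1),\qquad \hat F=s^{\delta-k}m^k,\qquad m=s+\delta^2(1+|b|^2).$$
Along the path $s$ is concave and $s+|b|^2$ is affine, so $m$ is concave too. Both $s$ and $m$ are positive, so $s_{12}\ge\rho_js_j$ and $m_{12}\ge\rho_jm_j$. Consequently
$$\frac{u+\hat F_j}{u+\hat F_{12}}\le\max\Big(1,\frac{\hat F_j}{\hat F_{12}}\Big)\le\Big(\frac{s_{12}}{\rho_j^2s_j}\Big)^k .$$
Take logarithms, multiply by $n_j$ and add. As $-\sum_j\rho_j\log\rho_j\le\log2$, we get $J(\phi)\ge(1-k/R)\Lambda-O(n_{12})$. Finally $k/R=(p+4\delta)/r$, so (8) gives (c). ∎

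### A.3. Proof of Proposition 2

The function $1/F$ is integrable, so the construction and Step 1 above apply, now with $h=-(s+|\beta-b|^2)/2-g(\beta)$ and $I_n=\int e^{nh}d\beta$. We have $|\nabla\log F|\le p\delta$ and $\|\nabla^2\log F\|=O(\delta^2)$. Hence $\|\nabla^2g\|=O(\delta^2)$, uniformly in $u$ and $\beta$. Comparison with Gaussian integrals gives
$$\log I_n=n\phi+\tfrac p2\log(2\pi/n)+O(\delta^2).$$
Along the path of Step 4,
$$\ddot\phi=\dot b'(I_p+\nabla^2g)^{-1}\dot b=\{1+O(\delta^2)\}|b_1-b_2|^2 .$$
Thus $J(\phi)=\{1+O(\delta^2)\}\Lambda_W$, and the result follows. ∎

### A.4. Proof of Theorem 2

Put $q=(r-p)/2$. Let $P_0$ and $\mathbb E_0$ refer to independent $N(0,I_r)$ profiles. Under any model, conditionally on a partition, an invariant function of profiles from a single cluster has its $P_0$ distribution.

The *residual sum of squares* of a set of profiles is $\min_\beta\sum|y_i-B\beta|^2$. Write $W_i$ for that of $y_i$ alone, and write $i\sim j$ if units $i$ and $j$ share a cluster.

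*Step 1: the bound on $t$.* Take $N=2$ and let $W$ be the residual sum of squares of both profiles. Integrating the lower bound in (1) gives
$$1\ge P(1\not\sim2)\ge e^{\kappa_-(1,1)}P(1\sim2)\,\mathbb E_0e^{t\Lambda}.$$
Now $\Lambda\ge R\log\{W/(4W_1)\}$, and $W_1/W$ is $\mathrm{Beta}(q,R)$ under $P_0$. The expectation is finite only if $tR<q$, that is, $t<1-p/r$.

*Step 2: cluster frequencies.* By deletion consistency the model extends to an infinite sequence of units. Following the proof by Aldous (1985) of Kingman's representation, give each cluster an independent uniform label. The pairs (label, parameter) of the units are exchangeable, so by de Finetti's theorem they are independent draws from a random distribution $G$. Let $w_i$ be the mass which $G$ puts on the pair of unit $i$.

If $w_1=w_2=0$, then almost surely $\{1\}$ and $\{2\}$ are clusters for every $N$. Sum the upper bound in (1) over the partitions of units $3,\dots,N$, and integrate. For any $L$ this gives
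$$P\{w_1=w_2=0,\ \Lambda(y_1,y_2)\le L\}\le e^{\kappa_+(1,1)+TL}\,\mathbb E\{w_1(1-w_1)^{N-2}\},$$
since the expectation is the probability that $\{1,2\}$ is a cluster among $N$ units. Letting $N$ and then $L$ tend to infinity shows that $w_1+w_2>0$ almost surely.

*Step 3: a stopping argument.* Fix $M\ge2$. Let $Y_i$ consist of $y_i$ and $M-1$ auxiliary profiles, drawn independently using the parameter of unit $i$. We claim that, for every invariant measurable set $\mathcal A$ of $M+1$ profiles and all $i\ne j$,
$$P\{i\not\sim j,\ w_i\ge w_j,\ (Y_i,y_j)\in\mathcal A\}\le2^{M-1}e^{\kappa_+(M,1)}\,\mathbb E_0(e^{T\Lambda}1_{\mathcal A}). \tag{10}$$
Here $\Lambda$ compares the first $M$ profiles with the last.

By exchangeability take $(i,j)=(1,2)$. For a set $S\subset\{3,4,\dots\}$ of $M-1$ units, consider the partition of $\{1,\dots,\max S\}$. Let $E_S^-$ be the event that $\{1\}\cup S$ and $\{2\}$ are clusters of this partition. Let $E_S^+$ be the event that $\{1,2\}\cup S$ is one of its clusters. Summing and integrating (1) as before,
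$$P\{E_S^-,\ (y_{\{1\}\cup S},y_2)\in\mathcal A\}\le e^{\kappa_+(M,1)}P(E_S^+)\,\mathbb E_0(e^{T\Lambda}1_{\mathcal A}). \tag{11}$$

On $E_S^+$, the set $S$ consists of the next $M-1$ members of the cluster containing units 1 and 2. These events are therefore disjoint, and $\sum_SP(E_S^+)\le1$.

The events $E_S^-$ are also disjoint. Their union is the event that $1\not\sim2$ and that the next $M-1$ units to join either cluster all join the first. Given $G$ and the first two draws, with $1\not\sim2$, this has probability $\{w_1/(w_1+w_2)\}^{M-1}$. That is at least $2^{1-M}$ when $w_1\ge w_2$. The profiles of the joining units have the same conditional law as the auxiliary profiles. Summing (11) over $S$ now proves (10).

*Step 4: an event which cannot be too rare.* Suppose that $T<1$. Choose an integer $K\ge2$ with $tKR>q$, and put $\zeta=Kq-tKR$. Then $\zeta<(K-1)q$. We can therefore choose $\eta\in(0,1)$, and then $M$, so that
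$$\zeta_1=(1-\eta)(K-1)q>\zeta,\qquad \zeta_2=\eta\{(1-T)MR-p/2\}-R>\zeta .$$
Note that $\zeta>0$ by Step 1. Below, $\epsilon$ tends to zero, and constants may depend on everything except $\epsilon$.

Let $W$ now be the residual sum of squares of $y_1,\dots,y_K$. Then $W=U+\sum_iW_i$, where $U=\sum_i|b_i-\bar b|^2$, $b_i=B'y_i$ and $\bar b$ is the mean of the $b_i$. Under $P_0$ the $W_i$ are independent $\chi^2_{2q}$ variables, independent of the $b_i$. Fix $d_1>0$ so small that the event
$$\{1\le U\le2,\ \ |b_i-b_j|^2\ge3d_1\text{ for all }i\ne j\}$$
has positive $P_0$ probability. Define the invariant event
$$\mathcal B_\epsilon=\{\epsilon W\le W_i\le2\epsilon W\text{ for all }i,\ \ |y_i-y_j|^2\ge d_1W\text{ for all }i\ne j\}.$$
For small $\epsilon$ it occurs whenever the previous event does and every $W_i$ lies in $[1.2\epsilon U,\,1.8\epsilon U]$. Hence $P_0(\mathcal B_\epsilon)$ is at least a positive multiple of $\epsilon^{Kq}$.

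Take $N=K$, and pass from one cluster to $K$ singletons by splitting off one unit at a time. The successive values of $\Lambda$ sum to $R\sum_i\log\{W/(KW_i)\}$. On $\mathcal B_\epsilon$ this is at least $-KR\log(2K\epsilon)$. Let $\mathcal D$ be the event that the $K$ units lie in distinct clusters. Applying the lower bound in (1) at each split and integrating, we find $d_2>0$ such that
$$P(\mathcal D\cap\mathcal B_\epsilon)\ge d_2\,\epsilon^{\zeta}. \tag{12}$$

*Step 5: the same event is rarer than (12) allows.* Let $V_i$ be the residual sum of squares of $Y_i$. On $\mathcal D\cap\mathcal B_\epsilon$, let $j\le K$ be an index minimising $w_j$. There are two cases.

(i) Suppose that $V_i\ge\epsilon^\eta W$ for all $i\ne j$. Then $W_i/V_i\le2\epsilon^{1-\eta}$ for $K-1$ of the indices. Whatever the partition and parameters, the ratios $W_i/V_i$ are independent $\mathrm{Beta}(q,(M-1)R)$ variables. A union bound over $j$ shows that this case has probability $O(\epsilon^{\zeta_1})$.

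(ii) Suppose that $V_i<\epsilon^\eta W$ for some $i\ne j$. By the choice of $j$ we have $w_i\ge w_j$. Let $V$ be the residual sum of squares of the $M+1$ profiles $(Y_i,y_j)$. Then
$$V\ge|y_i-y_j|^2/2\ge d_1W/2.$$
Evaluating the sum of squares at the coefficient fitted to $Y_i$, and using $|y_i-y_j|^2\le2W$, also gives
$$V\le3V_i+2|y_i-y_j|^2\le7W.$$
So $(Y_i,y_j)$ belongs to the invariant set
$$\mathcal A=\{V_i/V\le2\epsilon^\eta/d_1,\ \ W_j/V\ge\epsilon/7\}.$$
On this set $e^{T\Lambda}\le(V/V_i)^{TMR}(7/\epsilon)^R$. Under $P_0$ the ratio $V_i/V$ is $\mathrm{Beta}(MR-p/2,R)$. Therefore
$$\mathbb E_0(e^{T\Lambda}1_{\mathcal A})=O\Big(\epsilon^{-R}\int_0^{2\epsilon^\eta/d_1}x^{(1-T)MR-p/2-1}dx\Big)=O(\epsilon^{\zeta_2}).$$
By (10) and a union bound over $(i,j)$, this case has probability $O(\epsilon^{\zeta_2})$.

Thus $P(\mathcal D\cap\mathcal B_\epsilon)=o(\epsilon^\zeta)$, contradicting (12). Hence $T\ge1$. ∎
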